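\documentclass[10pt,a4paper]{article}

\usepackage{amssymb,amsmath}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{A $(\log P)/P$ Law for Wideband Gaussian Mesh Networks\\ with Powerful Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ong and Motani showed that the capacity of a Gaussian network with one source, several relays and one destination tends to the broadcast cut-set bound as the relay power $P$ grows. We study how fast it does so when the bandwidth is unlimited, which is the regime that determines the energy per bit. We assume that every relay hears the source and has a route to the destination. When the relays communicate over separate links with capacities proportional to $P$, in any topology, the gap to the bound is $(\kappa+o(1))(\log P)/P$, with an explicit constant $\kappa$. The same formula holds for the frequency-division relay channel and for the Gaussian parallel relay network. For the former, the best earlier converse known to us gives a gap of order only $1/P$, and Gaussian compress-and-forward does not attain $\kappa$. When all nodes share one band and the destination hears the source, the gap again has order $(\log P)/P$, and for one relay we find its constant to within a factor of $13/4$. The converses hold for arbitrary codes. They rest on a bound on the effective rank of the posterior covariance of the codeword.
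\end{abstract}

\section{Introduction}

In a mesh network, a client with a small battery is served by routers that have much more power. Ong and Motani~\cite{om} modeled this by the Gaussian multiple relay channel with large relay powers. They proved that, as these powers tend to infinity, compress-and-forward~\cite{ceg} approaches the \emph{broadcast bound}, the capacity obtained when the relays and the destination pool their observations. One motivation was to conserve the energy of the client. This raises the question of the price: how much energy must the routers spend to bring the energy per bit of the client close to its limit? Energy per bit is minimized by using as much bandwidth as is useful~\cite{verdu02}, so this is a question about wideband capacity.

The cut-set bound does not answer it, since it equals the broadcast bound at a finite relay power. Cover~\cite{cover} asked whether a finite relay link really suffices. Wu, Barnes and \"Ozg\"ur~\cite{wbo} showed that it does not in the Gaussian case. El Gamal, Gohari and Nair~\cite{egn} gave a general strengthened cut-set bound, and a related bound for diamond networks appears in~\cite{gll}. For the wideband frequency-division relay channel, \cite[Proposition 2]{egn} shows that the gap to the broadcast bound is at least of order $1/P$, where $P$ is the relay power. We know of no earlier converse of larger order.

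On the achievability side, El Gamal, Mohseni and Zahedi~\cite{emz} bounded the minimum energy per bit using time-shared compress-and-forward and linear relaying. See also~\cite{zjc,kel}. For the parallel relay network of Schein and Gallager~\cite{sg}, Parvaresh and Etkin~\cite{pe} let the relays decode an on-off pattern and amplify only the active samples. Our scheme builds on this idea.

The logarithm in our results has a simple source. To come within $\eps$ of the broadcast bound, the client must spread its energy over about $1/\eps$ dimensions per unit time. A relay must then describe each of these with distortion about $\eps$, at a total cost of order $\eps^{-1}\log(1/\eps)$. The difficulty is that the relay knows the codebook, and the dimensions that it describes may depend on what it hears. This freedom is useful, and it changes the constant. We handle it by measuring dimension through the posterior covariance of the codeword.

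Assume that every relay hears the source and has a route to the destination. We prove the following for unlimited bandwidth and $P\to\infty$.
\begin{enumerate}
\item If the relays communicate over separate links with capacities proportional to $P$, the gap to the broadcast bound is $(\kappa+o(1))(\log P)/P$. The constant $\kappa$ is given by \eqref{eq:kappa} for any number of relays, any gains and any directed graph of links. The formula also holds for the frequency-division relay channel and the Gaussian parallel relay network.
\item This constant is attained by a scheme in which the relays decode nested supports of the codeword and compress only on these supports. On the frequency-division relay channel, Gaussian compress-and-forward has a strictly larger constant, and the ratio can be arbitrarily large.
\item In the shared-band model of~\cite{om} with a direct link, the gap has order $(\log P)/P$ for every network. For one relay, our bounds on the constant differ by a factor of at most $13/4$. We do not determine the exact constant in this model.
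\end{enumerate}

Section~\ref{sec:model} defines the networks. Section~\ref{sec:cov} proves the estimate behind all our converses. Sections~\ref{sec:upper} and~\ref{sec:ach} give upper bounds and achievable rates, which Section~\ref{sec:cap} combines. Section~\ref{sec:effect} discusses relay position and power, and Section~\ref{sec:concl} concludes.

\section{Channel Model}\label{sec:model}

Node $1$ is the source, $\cR=\{2,\dots,T-1\}$ is the set of relays, and node $T$ is the destination. The source does not receive and the destination does not transmit. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the Frobenius norm.

A code of duration $D$ may use any number $n$ of real samples. It maps a uniform message to a codeword $X\in\mathbb{R}^n$ with $\E|X|^2\le D$. Its rate is the logarithm of the number of messages divided by $D$. The \emph{wideband capacity} $C(P)$ is the supremum of the rates at which the error probability can be made to vanish as $D\to\infty$. Below, $Z_2,\dots,Z_T$ are independent standard Gaussian vectors, and square brackets index samples. We consider two models.

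In the \emph{shared-band network}, node $j$ receives
\begin{equation}
Y_j=\sqrt{s_j}\,X+\sum_{i\in\cR\setminus\{j\}}\sqrt{Pg_{ij}}\,X_i+Z_j .
\end{equation}
The relay input $X_i[k]$ is a function of $Y_i[1],\dots,Y_i[k-1]$, and $\E|X_i|^2\le D$. This is the model of~\cite{om}, with $s_j=\lambda_{1j}P_1/N_j$ and $Pg_{ij}=\lambda_{ij}P_i/N_j$. The \emph{parallel relay network} is the special case in which $s_T=0$ and $g_{ij}=0$ for all $i,j\in\cR$.

In the \emph{backhaul network}, node $j$ receives $Y_j=\sqrt{s_j}\,X+Z_j$, and each relay $i$ has an error-free link to node $j$ that carries at most $Pc_{ij}D$ nats in total. The relays may interact over any finite number of rounds, with message sizes fixed by the code. A wideband Gaussian link with received power $Pg$ supports every rate below $Pg/2$, so we associate $c_{ij}=g_{ij}/2$ with such a link. The \emph{frequency-division relay channel}~\cite{emz} has one relay, $s_3>0$, and a Gaussian link from the relay to the destination in a separate band.

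All the numbers $s_j,g_{ij},c_{ij}\ge0$ are fixed. Throughout, we assume that $s_j>0$ for every relay $j$, and that every relay has a directed path of nonzero links to the destination. Put
\[
s(\cA)=\sum_{j\in\cA}s_j,\qquad S=s(\cR)+s_T,\qquad \Delta(P)=\frac S2-C(P),\qquad \eps=\frac{\log P}{P}.
\]
The broadcast bound is $S/2$, so $\Delta(P)$ is the gap that we study.

For a nonempty set $\cA\subseteq\cR$, let $\hat\cA$ consist of $\cA$ and all relays that have a directed path of nonzero links into $\cA$. Define
\[
c(\cA)=\sum_{i\in\cA,\ j\notin\cA}c_{ij},\qquad \tau(\cA)=s(\hat\cA).
\]
Thus $c(\cA)$ measures how much $\cA$ can send, and $\tau(\cA)$ is the total signal-to-noise ratio (SNR) that it can draw on. Our constant is
\begin{equation}\label{eq:kappa}
\kappa=\int_0^S\frac{t\,dt}{4\,c_*(t)},\qquad c_*(t)=\min\{c(\cA):\emptyset\ne\cA\subseteq\cR,\ \tau(\cA)\le t\},
\end{equation}
where the minimum of the empty set is $\infty$. It is finite. It is positive unless $s_T=0$ and the graph of the relays is strongly connected.

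\section{The Posterior Covariance of a Good Code}\label{sec:cov}

Let $X\in\mathbb{R}^n$ take finitely many values, with $\E|X|^2\le D$. Let $B$ be an independent standard Brownian motion in $\mathbb{R}^n$, and put
\[
W_t=tX+B_t,\qquad \hat X_t=\E[X\mid W_t],\qquad K_t=\operatorname{Cov}(X\mid W_t),\qquad \mu(t)=D-\E\tr K_t .
\]
The vector $W_t$ is an observation of $X$ at SNR $t$, and it is a sufficient statistic of the path up to time $t$. As functions of $W_t$, both $\hat X_t$ and $K_t$ are smooth and bounded, with bounded derivatives. The Jacobian of $\hat X_t$ is $K_t$. We use the filtering equation familiar from stochastic localization~\cite{eldan,em},
\begin{equation}\label{eq:ito}
dK_t=\sum_{k=1}^n\partial_kK_t\,d\beta_t[k]-K_t^2\,dt ,
\end{equation}
where $\beta$ is the innovation Brownian motion. We also use the I-MMSE identity~\cite{gsv}: for any input of finite variance, the derivative of the mutual information with respect to the SNR is half the minimum mean square error. These facts give
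\begin{equation}\label{eq:mu}
\mu(t)\ge\E|\hat X_t|^2,\qquad \mu'(t)=\E\tr K_t^2,\qquad \frac{tD}{2}-I(X;W_t)=\frac12\int_0^t\mu(v)\,dv .
\end{equation}

The following theorem says that if $W_t$ has a short description that loses little information about $X$, then $\mu$ cannot be small. Limits are taken as $P\to\infty$. The quantities $n$ and $D$, and all random variables, may depend on $P$ in any way.

\begin{thm}\label{thm:key}
Fix $0<r<t'$. Let $t$ stay in a compact subset of $(r,t')$, and let $b$ stay in a compact subset of $(0,\infty)$. Put $W=W_t$, $W'=W_t-W_r$ and $\Gamma_q=qW+B'_q$, where the Brownian motion $B'$ is independent of everything else. Let $V-W-X$ be a Markov chain. Suppose that
\begin{gather}
I(X;W\mid V)=O(\eps D),\qquad \E\tr K_t^2=O(\eps D),\label{eq:hypa}\\
\int_{\log P}^\infty\E\big|\E[W\mid X,V,\Gamma_q]-\E[W\mid X,W',\Gamma_q]\big|^2dq\le bPD.\label{eq:hypb}
\end{gather}
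Then $\mu(t')\ge(1-o(1))\,t\eps D/b$.
\end{thm}

For a positive semidefinite matrix $K$, let $\min(K,\delta)$ be the matrix obtained by capping its eigenvalues at $\delta$. Working in an eigenbasis of $K$ shows that
\begin{equation}\label{eq:var}
\tr\min(K,\delta)=\min_{0\preceq H\preceq I}\big\{\tr((I-H)K)+\delta\tr H\big\}.
\end{equation}
We say that $K_t$ has \emph{effective rank at most $d$} if, for some $\omega=o(1)$,
\begin{equation}\label{eq:rank}
\E\tr\min(K_t,\delta)\le\delta d+\omega D\qquad\text{for all }\delta>0 .
\end{equation}
The function \eqref{eq:var} is concave and increasing in $K$, and $\E[K_v\mid W_t]\preceq K_t$ for $v\ge t$. Hence \eqref{eq:rank} remains true at all later times. Theorem~\ref{thm:key} follows at once from the next two lemmas.

\begin{lem}\label{lem:rank}
Under the hypotheses of Theorem~\ref{thm:key}, $K_t$ has effective rank at most $(1+o(1))\,bD/\eps$.
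\end{lem}

\emph{Proof:} Write $\hat X=\hat X_t$ and $K=K_t$. We linearize $\hat X$ at the scale of the uncertainty left by $\Gamma_q$, and then average over scales.

\emph{Step 1: one scale.} Fix $q>0$, and put $F=(X,\Gamma_q)$ and $p=q+1/t$. Then $Z=\sqrt p\,(W-\E[W\mid F])$ is standard Gaussian and independent of $F$. Define
\[
\zeta=\E[Z\mid F,V],\qquad \zeta_0=\E[Z\mid F,W'],\qquad \zeta_1=\zeta-\zeta_0 .
\]
Given $(F,W')$, the covariance of $W$ is $I/(q+1/r)$. So $\zeta_0$ is Gaussian and independent of $F$, with covariance $\theta I$, where
\[
\theta=1-\frac{p}{q+1/r}\le\frac1{rq}.
\]
Moreover, $\zeta_0-\theta Z$ is centered and independent of $(F,Z)$.

Let $\bar K=\E[K\mid F]$. By Gaussian integration by parts,
\[
\hat X=\E[\hat X\mid F]+p^{-1/2}\bar KZ+\rho ,
\]
where $\rho$ is a function of $(F,Z)$ that is orthogonal, given $F$, to all affine functions of $Z$. In particular $\E[Z\cdot\rho]=\E[\zeta_0\cdot\rho]=0$. Since $\E[\zeta^\top\bar KZ]=\E[\zeta^\top\bar K\zeta]$, we obtain
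\begin{equation}\label{eq:one}
\sqrt p\,\E[(Z-\zeta)\cdot\hat X]=\E\tr K-\E[\zeta^\top\bar K\zeta]-\sqrt p\,\E[\zeta_1\cdot\rho].
\end{equation}

\emph{Step 2: the left side of \eqref{eq:one}.} Let $\psi=\E[W\mid X,V,\Gamma_q]-\E[W\mid V,\Gamma_q]$. The Markov condition gives $\E[X\mid W,V,\Gamma_q]=\hat X$. Therefore
\[
\E\big[(W-\E[W\mid V,\Gamma_q])\cdot\hat X\big]=\E\big[(W-\E[W\mid V,\Gamma_q])\cdot X\big]=\E[\psi\cdot X].
\]
Subtracting $\E[\psi\cdot\hat X]$ shows that the left side of \eqref{eq:one} equals $p\,\E[\psi\cdot(X-\hat X)]$. Now $\E|\psi|^2$ is the difference of two minimum mean square errors. By I-MMSE, for every $q_1$,
\begin{equation}\label{eq:psi}
\frac12\int_0^{q_1}\E|\psi|^2dq=I(W;\Gamma_{q_1}\mid V)-I(W;\Gamma_{q_1}\mid V,X)=I(X;\Gamma_{q_1}\mid V)\le I(X;W\mid V).
\end{equation}

\emph{Step 3: the nonlinear part.} We claim that
\begin{equation}\label{eq:rho}
\int_0^\infty\E|\rho|^2\,dq\le\E\tr K^2 .
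\end{equation}
Given $X$, expand $\hat X$ in Hermite polynomials of $B_t/\sqrt t$. Let $a_k$ be the mean square of the part of degree $k$, averaged over $X$. Since the Jacobian of $\hat X$ is $K$, we have $\sum_kka_k=t\,\E\tr K^2$.

Put $u=1/(tp)$. Then $B_t/\sqrt t=\sqrt{1-u}\,Z'+\sqrt u\,Z$, where $Z'$ is a function of $F$ that is standard Gaussian given $X$. By the addition formula for Hermite polynomials, the part of degree $k$ splits into orthogonal pieces of degree $j$ in $Z$, with mean squares $\binom kju^j(1-u)^{k-j}a_k$. The remainder $\rho$ consists of the pieces with $j\ge2$. As $|dq|=du/(tu^2)$,
\[
\int_0^\infty\E|\rho|^2dq=\frac1t\sum_{k\ge2}a_k\int_0^1\Pr\{\mathrm{Bin}(k,u)\ge2\}\frac{du}{u^2}=\frac1t\sum_{k\ge2}(k-1)a_k .
\]
The last integral is evaluated by parts, using that the derivative of the probability is $k(k-1)u(1-u)^{k-2}$. This proves \eqref{eq:rho}.

\emph{Step 4: averaging.} Now let $q$ be random and independent of everything else, with density $1/(\Lambda p)$ on $[\log P,1/\eps]$. The normalizing constant is $\Lambda=(1+o(1))\log P$. Include $q$ in $F$. By \eqref{eq:hypa}, \eqref{eq:hypb}, \eqref{eq:psi} and \eqref{eq:rho},
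\[
\E|\zeta_1|^2\le d:=\frac{bPD}{\Lambda},\qquad \E[p^2|\psi|^2]=O\Big(\frac D\Lambda\Big),\qquad \E[p|\rho|^2]=O\Big(\frac{\eps D}\Lambda\Big).
\]
Here $d=(1+o(1))bD/\eps$. Average \eqref{eq:one} over $q$, and apply the Cauchy--Schwarz inequality with $\E|X-\hat X|^2\le D$. This gives
\[
\E\tr K\le\E[\zeta^\top\bar K\zeta]+O(D/\sqrt\Lambda).
\]

Put $\theta_0=1/(r\log P)$. We have $\E[\zeta\zeta^\top\mid F]\preceq I$ and $\E[\zeta_0\zeta_0^\top\mid F]\preceq\theta_0I$. By the triangle inequality, replacing $\zeta$ by $\zeta_1$ in the last display costs $o(D)$, and the matrix
\[
H=(1+\sqrt{\theta_0})^{-2}\,\E[\zeta_1\zeta_1^\top\mid F]
\]
satisfies $0\preceq H\preceq I$. Since $H$ is a function of $F$, we have $\E\tr(H\bar K)=\E\tr(HK)$. Hence $\E\tr((I-H)K)=o(D)$ and $\E\tr H\le d$. The lemma follows from \eqref{eq:var}. \done

\medskip
If $X$ lies in a fixed subspace of dimension $d\gg D$, a linear estimator shows that $\mu(t)$ is at least about $tD^2/d$. The next lemma gives the same bound when the subspace may depend on the observation.

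\begin{lem}\label{lem:mean}
Let $t$ and $t'$ be as in Theorem~\ref{thm:key}. If $K_t$ has effective rank at most $d$, and $d/D\to\infty$, then $\mu(t')\ge(1-o(1))\,tD^2/d$.
\end{lem}

\emph{Proof:} We may assume that $\mu(t')\le tD^2/d=o(D)$. Let $\ell\to\infty$ so slowly that $\omega\ell e^\ell\to0$. Put $\delta_1=D/(d\ell)$ and $\delta=\delta_1e^{-\ell}$, so that $\omega D/\delta=o(d)$. Fix a smooth $\phi:\mathbb{R}\to[0,1]$ with $\phi(0)=0$, $\phi=1$ on $[1,\infty)$ and $|\phi'|\le2$. Define
\[
f(x)=\phi\big(\ell^{-1}\log(1+x/\delta)\big).
\]
Then $f(x)=1$ for $x\ge\delta_1$. Once $\ell\ge2$, also $f(x)\le\min(x,\delta)/\delta$ for $x\ge0$.

\emph{Step 1: $f(K_v)$ varies slowly for some $v$.} Let $\Phi(v)=\E\log\det(I+K_v/\delta)\ge0$. Note that $\log(1+x/\delta)\le\int_\delta^\infty\min(x,u)u^{-2}du$. Using \eqref{eq:rank} for $u\le D/d$, and $\E\tr K_t\le D$ for larger $u$, we get
\[
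\Phi(t)\le d\log\frac{D}{d\delta}+\frac{\omega D}\delta+d=O(d\ell).
\]
By \eqref{eq:ito} and It\^o's formula,
\[
\Phi'(v)\le-\frac12\,\E\sum_k\big\|(K_v+\delta I)^{-1/2}\,\partial_kK_v\,(K_v+\delta I)^{-1/2}\big\|^2 .
\]
In an eigenbasis of $K_v$, the entries of $\partial_kf(K_v)$ are those of $\partial_kK_v$ multiplied by the divided differences of $f$ at the eigenvalues \cite[Theorem V.3.3]{bhatia}. Since the logarithmic mean is at least the geometric mean,
\[
\left|\frac{f(x)-f(y)}{x-y}\right|\le\frac{2}{\ell\sqrt{(x+\delta)(y+\delta)}} .
\]
It follows that $\int_t^{t'}\E\sum_k\|\partial_kf(K_v)\|^2dv\le8\Phi(t)/\ell^2=o(d)$. So there is a $v\in[t,t']$ for which $H=f(K_v)$ satisfies
\begin{equation}\label{eq:H}
\E\sum_k\|\partial_kH\|^2=o(d),\qquad \E\|H\|^2\le\E\tr H\le(1+o(1))d .
\end{equation}
The second bound is \eqref{eq:rank} at time $v$.

\emph{Step 2: an estimator of $X$.} Let $\operatorname{div}H$ be the vector of divergences of the rows of $H$. Consider the following function of $W_v$:
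\[
\xi=HW_v-v\operatorname{div}H=vHX+\xi_0,\qquad \xi_0=HB_v-v\operatorname{div}H .
\]
For a smooth vector field $a(B_v)$ that is bounded together with its derivatives, Gaussian integration by parts shows that $a\cdot B_v-v\operatorname{div}a$ has mean zero and variance
\[
v\,\E|a|^2+v^2\,\E\sum_{j,k}\partial_ja[k]\,\partial_ka[j]\le v\,\E|a|^2+v^2\,\E\|\nabla a\|^2 .
\]
Apply this to each row of $H$, conditionally on $X$. By \eqref{eq:H}, we get $\E[\xi_0\mid X]=0$ and $\E|\xi_0|^2\le(1+o(1))vd$. Since $\E|HX|^2\le D=o(d)$, also $\E|\xi|^2\le(1+o(1))vd$.

On the other hand, $x(1-f(x))\le\min(x,\delta_1)$. Therefore
\begin{align*}
\E[\hat X_v\cdot\xi]=\E[X\cdot\xi]=v\,\E[X^\top HX]&\ge v\,\E\tr(HK_v)\\
&\ge v\,\big(D-\mu(v)-\delta_1d-\omega D\big)=(1-o(1))\,vD .
\end{align*}
By \eqref{eq:mu} and the Cauchy--Schwarz inequality, $\mu(t')\ge\E|\hat X_v|^2\ge(1-o(1))\,vD^2/d$. As $v\ge t$, the lemma follows. \done

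\section{Capacity Upper Bounds}\label{sec:upper}

\subsection{A Common Reduction}

To bound $\liminf\Delta(P)/\eps$ from below, we may pass to a sequence of powers along which $\Delta(P)=O(\eps)$. Put $\gamma=\Delta(P)+\eps^2$, and let $\Omega$ denote everything that the destination receives. By Fano's inequality, for each $P$ there is a code with
\[
I(X;\Omega)\ge(S/2-\gamma)D .
\]

Divide $[0,S]$ into intervals of lengths $s_2,\dots,s_T$, in any order. We realize $\sqrt{s_j}X+Z_j$ as the increment of the path $(W_t)$ over the interval of node $j$, divided by $\sqrt{s_j}$. If $s_T=0$, then $Z_T$ is additional independent noise. The function $\mu$ depends only on the law of $X$, and not on the order chosen.

Since $I(X;\Omega)\le I(X;W_S)$, equation \eqref{eq:mu} gives
\begin{equation}\label{eq:area}
\frac12\int_0^S\mu(t)\,dt\le\gamma D .
\end{equation}
As $\mu$ is nonnegative and nondecreasing, $\mu(t)=O(\eps D)$ for each fixed $t<S$. By \eqref{eq:mu}, every fixed open subinterval of $(0,S)$ then contains a point $t$, depending on $P$, at which $\E\tr K_t^2=O(\eps D)$. We always choose $t$ in this way.

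Call $V$ \emph{admissible at $t$} if two conditions hold. First, $V$ is generated from the path on $[0,t]$ and independent noise. Second, $\Omega$ is generated from $V$, the increments of the path after $t$, and further independent noise. In that case $V-W_t-X$ is a Markov chain. The later increments are independent of $V$ given $X$, so $I(X;\Omega)\le I(X;V)+(S-t)D/2$. Hence
\[
I(X;W_t\mid V)=I(X;W_t)-I(X;V)\le\frac{tD}2-I(X;V)\le\gamma D .
\]
So \eqref{eq:hypa} holds for every admissible $V$. It remains to verify \eqref{eq:hypb} in each model.

\subsection{The Backhaul Network}

Fix a nonempty $\cA\subseteq\cR$ and a point $t'\in(\tau(\cA),S)$. Place the intervals of $\cA$ first and those of $\hat\cA\setminus\cA$ next. Let $r=s(\cA)$. For a small fixed $\eta>0$, choose $t\in(t'-2\eta,t'-\eta)$, so that $t>\tau(\cA)$.

Let $J$ collect all messages on the links that leave $\cA$. It is a function of the observations of $\hat\cA$, and
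\begin{equation}\label{eq:J}
I\big(J;X,(W_v)_{v\le S}\big)\le Pc(\cA)D .
\end{equation}
Let $\Xi$ be the Brownian bridge of the path on $[r,t]$. It is independent of $(X,W,W')$. Take $V=(J,W',\Xi)$. From $V$ and the later increments one can simulate all receiving nodes outside $\cA$, so $V$ is admissible.

Since $V$ contains $W'$, the integrand in \eqref{eq:hypb} is a difference of minimum mean square errors. By I-MMSE, half of its integral over $[0,q_1]$ equals
\begin{align*}
I(W;\Gamma_{q_1}\mid X,W')-I(W;\Gamma_{q_1}\mid X,V)&=I(J,\Xi;\Gamma_{q_1}\mid X,W')\\
&\le I(J;W\mid X,W',\Xi)\le Pc(\cA)D .
\end{align*}
Theorem~\ref{thm:key} therefore applies with $b=2c(\cA)$. Let $\eta\to0$ and optimize over $\cA$. For all but finitely many $t'\in(0,S)$, we obtain
\[
\liminf_{P\to\infty}\frac{\mu(t')}{\eps D}\ge\frac{t'}{2c_*(t')} .
\]
By \eqref{eq:area} and Fatou's lemma, $\liminf\gamma/\eps\ge\kappa$.

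The argument also covers two models with Gaussian links. For the frequency-division relay channel, let $J$ be the output of the relay link. For the parallel relay network, single relays attain the minimum in \eqref{eq:kappa}. For $\cA=\{j\}$, take $J=\sqrt{Pg_{jT}}\,X_j+Z_T$. The signal at the destination is then the sum of $J$ and functions of the observations of the other relays. In both models $V$ is admissible, and \eqref{eq:J} holds with $c_{jT}=g_{jT}/2$. We have proved the following.

\begin{thm}\label{thm:conv1}
For every backhaul network, $\liminf_{P\to\infty}\Delta(P)/\eps\ge\kappa$. The same holds for the frequency-division relay channel and the parallel relay network, with $c_{ij}=g_{ij}/2$.
\end{thm}

\subsection{The Shared-Band Network}

Now suppose that all nodes share the band and that $s_T>0$. Let
\[
r=s(\cR),\qquad g=\Big(\sum_{i\in\cR}\sqrt{g_{iT}}\Big)^2,\qquad A=\sqrt{s_T}\sum_{i\in\cR}\sqrt{Pg_{iT}}\,X_i .
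\]
Then $\E|A|^2\le s_TgPD$. Place the intervals of the relays first, so that $\sqrt{s_T}\,Y_T=W_S-W_r+A$. By strict causality and induction on $k$, the sample $A[k]$ is a function of the first $k-1$ coordinates of the path on $[0,r]$. This is so even when the relays hear one another.

Fix $t'\in(r,S)$ and choose $t\in(t'-2\eta,t'-\eta)$ as before. Then $V=W'+A$ is admissible.

Condition on $X$ and on the first $k-1$ coordinates of the path. The pair $(W[k],V[k])$ then has the Gaussian law of $(W[k],W'[k])$, shifted by $(0,A[k])$. The relative entropy between these two laws is $A[k]^2/(2\sigma^2)$, where
\[
\sigma^2=\operatorname{Var}(W'[k]\mid X,W[k])=r(t-r)/t .
\]
By the chain rule and convexity, the mean relative entropy between the laws of $(W,V)$ and $(W,W')$ given $X$ is at most $\E|A|^2/(2\sigma^2)$. The law of $W$ given $(X,W')$ is $\mathcal{N}(W'+rX,rI)$. A second use of the chain rule therefore gives
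\[
\E\KL\big(P_{W\mid X,V}\,\big\|\,\mathcal{N}(V+rX,rI)\big)\le\frac{\E|A|^2}{2\sigma^2}.
\]

We now use Verd\'u's mismatched estimation formula~\cite{verdu10}. If $m_q$ and $m'_q$ are the posterior means of $W$ given $\Gamma_q$ under priors $\pi$ and $\pi'$ of finite variance, then $\KL(\pi\|\pi')=\frac12\int_0^\infty\E_\pi|m_q-m'_q|^2dq$. Hence
\[
\int_0^\infty\E\left|\E[W\mid X,V,\Gamma_q]-\frac{V+rX+r\Gamma_q}{1+rq}\right|^2dq\le\frac{s_TgPD}{\sigma^2}.
\]
The fraction inside the norm differs from $\E[W\mid X,W',\Gamma_q]$ by $A/(1+rq)$. The mean square of this difference has integral $o(PD)$ over $q\ge\log P$. So \eqref{eq:hypb} holds with $b=(1+o(1))s_Tg/\sigma^2$.

Applying Theorem~\ref{thm:key} and letting $\eta\to0$ gives $\liminf\mu(t')/(\eps D)\ge r(t'-r)/(s_Tg)$. We integrate over $t'\in(r,S)$, using \eqref{eq:area} and Fatou's lemma, and obtain the following.

\begin{thm}\label{thm:conv2}
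For every shared-band network with $s_T>0$,
\[
\liminf_{P\to\infty}\frac{\Delta(P)}\eps\ge\frac{s(\cR)\,s_T}{4\big(\sum_{i\in\cR}\sqrt{g_{iT}}\big)^2}.
\]
\end{thm}

\section{Achievable Rates}\label{sec:ach}

\subsection{The Backhaul Network}

The source carries a small part of its message in a nested family of supports. Each relay decodes as many of these supports as it can, and forwards a fine description only on the smallest one that it knows. Combining decoding with compression goes back to \cite[Theorem 7]{ceg}, and decoding an on-off pattern is the idea of~\cite{pe}. The descriptions are added along trees, as in in-network computation~\cite{kk}.

\emph{Quantizer.} We use a dithered quantizer with exactly Gaussian error~\cite{at}. The nodes share a variable $u$ that is uniform on $(-\frac12,\frac12)$, and an independent step $a=2\sigma\chi$, where $\chi$ is the length of a standard Gaussian vector in $\mathbb{R}^3$. To describe a real number $v$, a node sends the integer $m$ nearest to $v/a+u$. Given $\chi$ and $v$, the error $a(m-u)-v$ is uniform on $(-\sigma\chi,\sigma\chi)$. It is therefore $\mathcal{N}(0,\sigma^2)$ and independent of $v$. Every use of the quantizer has fresh randomness.

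Fix $\eta\in(0,1)$. The integers have a prefix code with lengths at most $(1+\eta)\log(1+|m|)+O(1)$ nats. Also $\E[1/\chi]<\infty$. So if $\sigma\le1$ and $\E|v|=O(1)$, Jensen's inequality bounds the mean length by
\begin{equation}\label{eq:length}
(1+\eta)\log(1/\sigma)+O(1).
\end{equation}
The sum of $\sqrt{s_j}\,Y_j$ over a set of nodes $\cA$ has SNR $s(\cA)$. Adding at most $T$ quantization errors lowers this SNR by at most $T\sigma^2$.

\emph{Codebook.} Let $\tau_1<\dots<\tau_L$ be the distinct values of $\tau(\{j\})$ for $j\in\cR$, and put $\tau_{L+1}=S$. Relay $j$ has \emph{level} $l$ if $\tau(\{j\})=\tau_l$. Set
\[
d_0=\frac{P}{\sqrt{\log P}},\qquad d_l=\frac{2(1-\eta)\,c_*(\tau_l)}{\eps}\quad(1\le l\le L).
\]
For large $P$ we have $d_0\ge d_1\ge\dots\ge d_L$. The code uses $d_0$ samples per unit time.

Let $1=U_0\ge U_1\ge\dots\ge U_L$ be binary variables with $\Pr\{U_l=1\}=d_l/d_0$. The channel input for one sample is $U_LG/\sqrt{d_L}$, where $G$ is an independent standard Gaussian variable. Draw a random superposition code with layers $U_1,\dots,U_L$, followed by the channel input.

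Let $Y^\theta$ denote one sample of the input observed at SNR $\theta$, in noise of unit variance. Put $\theta_l=\tau_l-T/\log P$ for $l\le L$, and $\theta_{L+1}=S-T/P$. Give the layers rates per unit time just below
\[
R_l=d_0\,I(U_l;Y^{\theta_l}\mid U_{l-1})\quad(l\le L),\qquad R_{L+1}=\frac{d_L}2\log\Big(1+\frac{\theta_{L+1}}{d_L}\Big).
\]
By the standard analysis of superposition coding \cite[Chapter 5]{egk}, a Gaussian observation at SNR at least $\theta_l$ suffices to decode layers $1,\dots,l$. Once $U_L$ is known, the last layer can be decoded from an observation at SNR $\theta_{L+1}$ of the samples where $U_L=1$.

\emph{Coarse phase.} Each relay $j$ quantizes every sample of $\sqrt{s_j}\,Y_j$ with $\sigma^2=1/\log P$. The result is forwarded to every node reachable from $j$. By \eqref{eq:length}, this puts a load of $O(d_0\log\log P)=o(P)$ nats per unit time on each nonzero link. A relay of level $l$ adds up the descriptions available to it and obtains SNR at least $\theta_l$. It decodes $U_1,\dots,U_l$. The destination decodes $U_1,\dots,U_L$ in the same way.

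\emph{Fine phase.} Let $\cQ$ be a strongly connected component of the relay graph. Its relays have a common level $l$. Every nonempty $\cA\subseteq\cQ$ has $\tau(\cA)=\tau_l$, and hence $c(\cA)\ge c_*(\tau_l)$. Merge all nodes outside $\cQ$ into a root.

We use the fractional form of Edmonds' theorem~\cite{edmonds}: if every nonempty set of non-root nodes has outgoing capacity at least $c$, there is a random spanning tree directed to the root that contains each link $(i,j)$ with probability at most $c_{ij}/c$. For each sample and each component, draw such a tree independently, with $c=c_*(\tau_l)$. The components form an acyclic graph, so for each sample the union of these trees is a spanning tree directed to the destination.

A relay of level $l$ is \emph{active} at the samples where $U_l=1$. An active relay $j$ adds $\sqrt{s_j}\,Y_j$ to the values received from its children. It quantizes the sum with $\sigma^2=1/P$ and sends it to its parent. Levels do not decrease along links. So a parent knows when each child is active, and all its children are active whenever it is. At the samples with $U_L=1$, the destination thus obtains $\sum_{j=2}^T\sqrt{s_j}\,Y_j$ with $T-2$ quantization errors. The SNR is at least $\theta_{L+1}$, so it decodes the last layer.

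By \eqref{eq:length}, the total mean load per unit time on a nonzero link $(i,j)$ that leaves a relay of level $l$ is at most
\[
d_l\,\frac{c_{ij}}{c_*(\tau_l)}\Big(\frac{1+\eta}2\log P+O(1)\Big)+o(P)=(1-\eta^2+o(1))\,Pc_{ij}.
\]
Each phase takes at most $T$ rounds. When the true supports are used, the description lengths are independent and identically distributed over samples. So for large fixed $P$, messages of fixed size slightly above the mean fit on the links, and they overflow with vanishing probability as $D\to\infty$.

To meet the energy constraint, scale the input variance by $1-\eps^2$ and replace every codeword of energy above $D$ by zero. This costs $o(\eps)$ in rate and a vanishing probability of error. Finally, fix a realization of the codebook and the shared randomness that has small error probability.

\emph{Rate.} Fix an SNR $\theta$ bounded away from $0$ and $\infty$, and put $v=\theta/d_L$. Let $\nu=\mathcal{N}(0,1)$, and let $\nu_k$ be the law of $Y^\theta$ given $U_k=1$. The density of $\nu_k$ relative to $\nu$ is $1+(d_L/d_k)h$, where $1+h$ is the relative density of $\mathcal{N}(0,1+v)$. As $v\to0$,
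\[
\int h^2d\nu=(1-v^2)^{-1/2}-1=(1+o(1))\frac{v^2}2,\qquad \int|h|^3d\nu=O(v^3).
\]
Since $(1+x)\log(1+x)=x+x^2/2+O(|x|^3)$ for $x\ge-1$, we get $\KL(\nu_k\|\nu)=(1+o(1))\theta^2/(4d_k^2)$. Taking $\theta=\theta_l$ gives
\[
R_l=d_l\KL(\nu_l\|\nu)-d_{l-1}\KL(\nu_{l-1}\|\nu)=\frac{\tau_l^2}4\Big(\frac1{d_l}-\frac1{d_{l-1}}\Big)+o(\eps).
\]
Also $R_{L+1}=S/2-S^2/(4d_L)+o(\eps)$ and $1/d_0=o(\eps)$. Because $c_*$ is nonincreasing,
\[
\frac S2-\sum_{l=1}^{L+1}R_l=\sum_{l=1}^L\frac{\tau_{l+1}^2-\tau_l^2}{4d_l}+o(\eps)\le\frac{\kappa\,\eps}{1-\eta}+o(\eps).
\]
Letting $\eta\to0$ proves the following.

\begin{thm}\label{thm:ach1}
For every backhaul network, $\limsup_{P\to\infty}\Delta(P)/\eps\le\kappa$.
\end{thm}

\subsection{The Shared-Band Network}\label{sec:achshared}

A shared-band network can simulate a backhaul network. The source transmits first. Each link message is then sent with a point-to-point code, on samples where all other nodes are silent. If each relay divides its energy equally among its links, we obtain $c_{ij}=g_{ij}/(2T)$. If a relay has only one outgoing link, we obtain any $c_{ij}<g_{ij}/2$.

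When there is a direct link, the relay can also add its observation coherently to that of the destination. We give a rank-one linear scheme, in the sense of~\cite{kel}, for $T=3$. Fix $h\in(0,1)$ and put
\[
\alpha=\sqrt{s_2/s_3},\qquad w_k=h(1-h)^{k-1},\qquad N=\lceil(1+h)h^{-1}\log P\rceil .
\]
The source spreads a symbol $G$ over $N$ samples as $X[k]=\sqrt{w_k}\,G$. The relay starts from $e_0=0$, and its contribution $u_k$ to $Y_3[k]$ is given by
\[
u_k=\frac{h\,e_{k-1}}{\sqrt{w_k}},\qquad e_k=(1-h)e_{k-1}+\alpha\sqrt{w_k}\,Y_2[k].
\]
This rule is strictly causal. Since $e_k-e_{k-1}=\sqrt{w_k}\,(\alpha Y_2[k]-u_k)$, the destination can form
\begin{equation}\label{eq:lin}
\sum_{k=1}^N\sqrt{w_k}\,Y_3[k]=\frac{S}{\sqrt{s_3}}\,G\sum_{k=1}^Nw_k+\sum_{k=1}^N\sqrt{w_k}\,\big(Z_3[k]+\alpha Z_2[k]\big)-e_N .
\end{equation}

Solving the recursion shows that $e_k$ equals $\alpha\sqrt{s_2}\,kw_kG$ plus Gaussian noise of variance at most $\alpha^2w_k/h$. The covariance of the noise in $e_N$ with the noise sum in \eqref{eq:lin} is $\alpha^2Nw_N$. Both $Nw_N$ and $1-\sum_kw_k$ are $o(\eps)$. Since $1+\alpha^2=S/s_3$, equation \eqref{eq:lin} is a Gaussian channel for $G$ with SNR $S-o(\eps)$. If $\E G^2\le1$, the received relay energy per symbol is
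\[
\sum_{k=1}^N\E u_k^2\le\frac{\alpha^2hN}{1-h}+O(1)=\alpha^2\,\frac{1+h}{1-h}\,\log P+O(1).
\]
We can therefore send $d=(1-o(1))\,g_{23}(1-h)/(\alpha^2(1+h)\eps)$ symbols of variance $1/d$ per unit time. The resulting rate is $S/2-S^2/(4d)-o(\eps)$. Let $h\to0$ and combine this with Theorem~\ref{thm:ach1}, which for one relay gives $\kappa=(S^2-s_2^2)/(8c_{23})$. We obtain the following.

\begin{thm}\label{thm:ach2}
Every shared-band network has $\Delta(P)=O(\eps)$. If $T=3$ and $s_3>0$, then
\[
\limsup_{P\to\infty}\frac{\Delta(P)}\eps\le\frac1{4g_{23}}\min\Big\{S^2-s_2^2,\ \frac{s_2S^2}{s_3}\Big\}.
\]
\end{thm}

\section{The Wideband Capacity at High Relay Power}\label{sec:cap}

Theorems~\ref{thm:conv1} and~\ref{thm:ach1} match. They also match for the frequency-division relay channel and the parallel relay network, where each relay has one outgoing link and every $c_{jT}<g_{jT}/2$ can be simulated.

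For one relay in a shared band, put $x=s_2/s_3$. The ratio of the constants in Theorems~\ref{thm:ach2} and~\ref{thm:conv2} is $\min\{2+1/x,(1+x)^2\}$. Treating $x\ge4/5$ and $x\le4/5$ separately shows that it is at most $13/4$. This gives our main result.

\begin{thm}\label{thm:main}
Suppose that every relay hears the source and has a directed path to the destination. Let $P\to\infty$.
\begin{enumerate}
\item The wideband capacity of every backhaul network is
\[
C(P)=\frac S2-\left(\int_0^S\frac{t\,dt}{4\,c_*(t)}+o(1)\right)\frac{\log P}{P}.
\]
The same formula, with $c_{ij}=g_{ij}/2$, holds for the frequency-division relay channel and for the Gaussian parallel relay network.
\item The wideband capacity of every shared-band network with $s_T>0$ is
\[
C(P)=\frac S2-\Theta\Big(\frac{\log P}P\Big).
\]
For one relay, all limit points of $\Delta(P)/\eps$ lie between $s_2s_3/(4g_{23})$ and $13/4$ times this value.
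\end{enumerate}
\end{thm}

\section{The Effect of Relay Position and Power}\label{sec:effect}

\subsection{Comparison with Earlier Bounds}

Consider one relay with $s_3>0$, and normalize $g_{23}=1$. Gaussian compress-and-forward, with $d$ source samples per unit time and quantization noise $Q$, achieves
\[
\frac d2\log\Big(1+\frac{s_3}d+\frac{s_2}{d(1+Q)}\Big).
\]
Its gap tends to zero only if $d\to\infty$ and $Q\to0$. The gap is then $(1+o(1))(S^2/(4d)+s_2Q/2)$.

If the relay transmits in the same $d$ samples, as in~\cite{om}, then $Q=(d+S)/P$, and the best choice of $d$ leaves a gap of order $P^{-1/2}$. With a separate wideband link, $Q=(d+S)/((d+s_3)(e^{P/d}-1))$, and the best choice is $d=(1+o(1))/\eps$. Table~\ref{tab:cmp} compares the results for the frequency-division channel. Its second row is the wideband limit of \cite[Proposition 2]{egn}.

\begin{table}[ht]
\caption{The gap to the broadcast bound on the frequency-division relay channel, for large $P$.}
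\label{tab:cmp}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}
\hline
Cut-set bound & $\Delta\ge0$\\
Strengthened cut-set bound & $\Delta\ge s_2s_3/(2(s_3+P))$\\
Theorem~\ref{thm:main} & $\Delta=(1+o(1))\,(S^2-s_2^2)(\log P)/(4P)$\\
Gaussian compress-and-forward & $\Delta\le(1+o(1))\,S^2(\log P)/(4P)$\\
\hline
\end{tabular}
\end{table}

\subsection{Client Energy and Router Energy}

On this channel the source spends $1/C(P)$ units of energy per nat, and the limiting value is $2/S$. Suppose that it is to come within a factor $1+\delta$ of this limit. By Theorem~\ref{thm:main}, the least received relay energy per nat that allows this is
\[
(1+o(1))\Big(1-\frac{s_2^2}{S^2}\Big)\frac1\delta\log\frac1\delta\qquad\text{as }\delta\to0 .
\]
Gaussian compress-and-forward needs the same amount without the factor $1-s_2^2/S^2$. Decoding the support thus saves a quarter of the relay energy when $s_2=s_3$. The saving approaches all of it when the relay is much closer to the source than the destination is.

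For a relay far from the source, the linear scheme is better. If $s_2\le\frac45s_3$, the bound in Theorem~\ref{thm:ach2} is strictly below the frequency-division constant. So formula \eqref{eq:kappa} does not extend to all shared-band networks with a direct link.

\subsection{Links Between Relays}

Consider a backhaul network with two relays, with $s_2=s_3=s$ and $c_{24}=c_{34}=c$. If there are no links between the relays, then $\kappa=(S^2-s^2)/(8c)$. If $c_{23}=c_{32}=c'>0$, then
\[
\kappa=\frac{S^2-4s^2}{8\min\{c+c',2c\}} .
\]
The constant drops discontinuously at $c'=0$. A vanishing share of the backhaul is enough for the relays to decode the support jointly. For this reason $\tau(\cA)$ depends on which links are present, and not on their capacities.

\section{Conclusions}\label{sec:concl}

We determined the coefficient of $(\log P)/P$ in the wideband capacity of every backhaul network, of the frequency-division relay channel and of the parallel relay network. It is attained by decoding nested supports and compressing on them. For shared-band networks with a direct link, we showed that $(\log P)/P$ is the exact order of the gap. Two questions remain. One is the exact constant in the shared band with a direct link, where digital and coherent analog relaying compete. The other is the order of the gap when $\kappa=0$, that is, when the relays are strongly connected and the destination does not hear the source.

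\end{document}
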